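# A Characterization of Rényi Entropy Maximization among Multidimensional Moment Closures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moment closure of order $N$ predicts the moments of order $N+1$ of a velocity distribution on $\mathbb R^n$ from those of order at most $N$. For $n\ge2$ and $N\ge3$, we determine all smooth closures that are defined on every realizable moment vector, commute with changes of frame and of units, and give the moment equations a smooth entropy with negative definite Hessian. They are exactly the maximum Rényi entropy closures with $N$ even, $n/(n+N)<\alpha\le 3/(N+1)$, and $\alpha\ge1-2/n$. No underlying density, variational principle, or form of the entropy is assumed. Thus the power law is derived, and Shannon entropy is excluded. In three dimensions such closures exist only for $N=4,6,8$.

## I. Introduction

The $\alpha$-relative entropy $I_\alpha$ is the penalty for mismatch in guessing and in compression with exponential costs [1]. It is related to the Rényi entropy $H_\alpha$ as Kullback–Leibler divergence is related to Shannon entropy. Kumar and Sundaresan [2], [3] proved its Pythagorean property on general measure spaces, and the existence of $I_\alpha$-projections on convex sets closed in $L^\alpha$. Their motivation was the maximum Rényi entropy rule of statistical physics, which produces power laws. At the end of [2] they raised the problem of finding axioms that lead to this rule.

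The classical axiom systems of Shore and Johnson [4] and Csiszár [5] concern rules that select a distribution from a constraint set. With a weak independence axiom, Rényi entropies become admissible alongside Shannon entropy [6], [7]. This gives no reason to prefer them. We look for such a reason in a physical problem to which entropy maximization is applied.

In kinetic theory, the transport equation for the velocity moments of order $N$ involves those of order $N+1$. A *closure* expresses the latter through the former. Three requirements are natural.

1. The closure is defined, and smooth, on the moments of every density.
2. It does not depend on the observer's frame or on the units of mass and velocity.
3. The closed equations have an entropy, that is, a smooth conserved quantity with negative definite Hessian.

The third requirement makes the equations symmetric hyperbolic [8]. Together with Galilean invariance, it is the basis of extended thermodynamics [9]. None of the three asks that a distribution be selected.

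The closest earlier results are those of Dreyer [10], Levermore [11], and Boillat and Ruggeri [12]. They link the third requirement to entropy maximization, for an entropy given in advance as a functional of the distribution. The Shannon closure meets the second and third requirements in the interior of its domain, but for $N\ge4$ it fails the first [13], [14]. Later constructions use a background distribution [15], [16], relax the moment constraints [17], or give up conservation form [18]. We know of no earlier classification of the closures that meet all three requirements.

We give this classification for $n\ge2$ and $N\ge3$. Every such closure takes the moments of an $I_\alpha$-projection, with $\alpha$ in an explicit, possibly empty, subinterval of $(0,1)$. That these closures meet the requirements follows from convex duality. The main contribution is that there are no others.

Section II treats $I_\alpha$-projections on moment families. Section III states the characterization, and Section IV is a summary. The Appendix proves the uniqueness part.

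## II. $I_\alpha$-Projection on Moment Families

Throughout, $n\ge2$ and $N\ge3$, integrals are Lebesgue integrals over $\mathbb R^n$, and smooth means $C^\infty$. Let $\mathcal P_k$ be the real polynomials in $v\in\mathbb R^n$ of degree at most $k$, and put $V=\mathcal P_N$. Write $u=|v|^2$ and $z=1+u$. A polynomial in $u$ is called *radial*.

A *state* is a functional $m\in V^*$ of the form $m(g)=\int gf$, where $f\ge0$ is not almost everywhere zero and $(1+|v|)^Nf$ is integrable. The states form the open convex cone
$$\mathcal M=\{m\in V^*: m(g)>0\text{ for all nonzero } g\in V\text{ with } g\ge0\}.\tag{1}$$
Indeed, every state belongs to the right side. The closure of the set of states contains the point evaluations, so it is the dual cone of the nonnegative polynomials. The right side is the interior of that cone, and a convex set contains the interior of its closure.

For probability densities and $0<\alpha<1$, recall that
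$$H_\alpha(p)=\frac{\log\int p^\alpha}{1-\alpha},\qquad I_\alpha(p,r)=\frac{\alpha}{1-\alpha}\log\int p\,r^{\alpha-1}-H_\alpha(p)+\log\int r^\alpha .$$
One has $I_\alpha(p,r)\ge0$, with equality only if $p=r$ [2].

For the rest of this section, let $N=2d$ be even and let $n/(n+N)<\alpha<1$. Put
$$\sigma=\frac{\alpha}{1-\alpha},\qquad \nu=\sigma+1,\qquad \omega=z^d,$$
so that $N\sigma>n$. Let $\mathcal C$ be the set of $\lambda\in V$ with $\lambda\ge c\,\omega$ for some $c>0$. It is the interior of the cone of nonnegative polynomials, and consists of those whose degree-$N$ homogenization is positive definite. Define
$$\Phi_\alpha(\lambda)=\frac1\sigma\int\lambda^{-\sigma},\qquad m_\lambda(g)=\int g\,\lambda^{-\nu}.$$
On $\mathcal C$, the function $\Phi_\alpha$ is smooth, $\Phi_\alpha'=-m_\lambda$, and $\Phi_\alpha''(g,h)=\nu\int gh\,\lambda^{-\nu-1}$.

**Lemma 1.** Let $k\ge1$. If $2(\sigma+k)\ge n$ and $(N-2)\sigma\le2k+1$, then $\int\omega^k\lambda^{-\sigma-k}=\infty$ for every $\lambda\in\partial\mathcal C$. For $k=1$ the converse holds. □

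*Proof.* A boundary point $\lambda$ is nonnegative, and its homogenization has a nontrivial real zero. If this zero is a finite point $y$, then $\lambda\le C|v-y|^2$ near $y$, and the first inequality gives divergence.

Otherwise, rotate so that the zero is at infinity in the direction of $v_1$, and write $v=(v_1,v')$. The homogenization vanishes there to second order, so $\lambda\le Cv_1^{N-2}$ on $\{v_1\ge1,\ |v'|\le1\}$. On this tube the integrand is at least $c\,v_1^{2k-(N-2)\sigma}$, and the second inequality gives divergence.

Now let $k=1$. If $2\nu<n$, the integral is finite for $\lambda=uz^{d-1}$. If $(N-2)\sigma>3$, take $\lambda=(1+|v'|^2)z^{d-1}$. The integral over $v_1$ converges to a multiple of $(1+|v'|^2)^{1/2-d\sigma}$, which is integrable over $\mathbb R^{n-1}$ because $N\sigma>n$. ∎

The next proposition uses the standard boundary argument for moment problems; compare [14], and [19] on the torus. Its second statement extends the identity for covariance constraints recalled in [2, Lemma 1].

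**Proposition 2.** The following statements hold.

1) The map $\lambda\mapsto m_\lambda$ is a diffeomorphism of $\mathcal C$ onto $\mathcal M$ if and only if
$$\frac n{n+N}<\alpha\le\frac3{N+1}\qquad\text{and}\qquad\alpha\ge1-\frac2n.\tag{2}$$

2) Let $q=\lambda^{-\nu}$ and $r=\kappa^{-\nu}$ be probability densities with $\lambda,\kappa\in\mathcal C$. Every density $p$ with state $m_\lambda$ satisfies
$$I_\alpha(p,q)=H_\alpha(q)-H_\alpha(p),\qquad I_\alpha(p,r)=I_\alpha(p,q)+I_\alpha(q,r).$$
Hence $q$ is the unique Rényi entropy maximizer in this moment family, and is the $I_\alpha$-projection of $r$ on it. □

*Proof.* 1) The map is a local diffeomorphism on $\mathcal C$. It is injective on all nonnegative $\lambda\in V$ with $\int\omega\lambda^{-\nu}<\infty$, because $\int(\lambda-\kappa)(\lambda^{-\nu}-\kappa^{-\nu})<0$ for $\lambda\ne\kappa$. The two non-strict inequalities in (2) are those of Lemma 1 with $k=1$. If one fails, some boundary point defines a state, and by injectivity that state is not in the image of $\mathcal C$.

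Assume (2) and fix $m\in\mathcal M$. On $\overline{\mathcal C}$, the function $\Phi_\alpha(\lambda)+m(\lambda)$ is lower semicontinuous by Fatou's lemma and coercive by (1). Let $\lambda$ minimize it. Comparing with $\lambda+t\omega$ and letting $t\downarrow0$ gives $\int\omega\lambda^{-\nu}\le m(\omega)$. By Lemma 1, $\lambda\in\mathcal C$. The gradient therefore vanishes, which says that $m_\lambda=m$.

2) Hölder's inequality gives $p\in L^\alpha$. Since $r^{\alpha-1}=\kappa\in V$, the sum $I_\alpha(p,r)+H_\alpha(p)$ depends on $p$ only through its state. Thus $I_\alpha(p,r)-I_\alpha(q,r)=H_\alpha(q)-H_\alpha(p)$. Apply this also with $r=q$. ∎

## III. The Characterization

Taking moments in $\partial_tf+v\cdot\nabla_xf=0$ leads to
$$\partial_t\,m(g)+\sum_{i=1}^n\partial_{x_i}\hat m(v_ig)=0,\qquad g\in V,\tag{3}$$
where $\hat m$ extends $m$ to $\mathcal P_{N+1}$. For a function $U$ on $\mathcal M$, we regard $U'(m)$ as an element of $V$ and $U''(m)$ as a symmetric map $V^*\to V$.

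**Definition 3.** A *closure of order $N$* is a smooth map $m\mapsto\hat m$ from all of $\mathcal M$ to $\mathcal P_{N+1}^*$ such that $\hat m|_V=m$.

1) The closure is *covariant* if it commutes with every map
$$m\longmapsto\big(g\mapsto t\,m(g(rOv+y))\big),\qquad t,r>0,\ O\in O(n),\ y\in\mathbb R^n.\tag{4}$$

2) Let $\Pi:\mathcal P_{N+1}\to V$ be the adjoint of the derivative of the closure at $m$, and put $X_ig=\Pi(v_ig)$. A smooth function $U$ on $\mathcal M$ is *conserved* if there are functions $\Psi_i$ with $\Psi_i'=X_iU'$.

3) An *entropy* is a conserved function whose Hessian is everywhere negative definite. □

If $U$ is conserved, smooth solutions of (3) satisfy $\partial_tU+\sum_i\partial_{x_i}\Psi_i=0$. By the Poincaré lemma,
$$U\text{ is conserved}\iff X_iU''\text{ is symmetric for every } i.\tag{5}$$

For even $N$ and $\alpha$ satisfying (2), Proposition 2 allows us to define the *Rényi closure* and the function $S_\alpha$ by
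$$\hat m_\lambda(g)=\lim_{R\to\infty}\int_{|v|\le R}g\,\lambda^{-\nu},\qquad S_\alpha(m_\lambda)=\frac1\alpha\int(\lambda^{-\nu})^\alpha.\tag{6}$$
The first integral converges absolutely if $N\sigma>n+1$. Otherwise it is a principal value, whose existence is checked below.

**Theorem 4.** Let $n\ge2$ and $N\ge3$. A closure of order $N$ is covariant and has an entropy if and only if $N$ is even and it is the Rényi closure for some $\alpha$ satisfying (2). The closure determines $\alpha$, and each of its $O(n)$-invariant entropies is a positive multiple of $S_\alpha$ plus an affine function. □

*Remark 1.* The hypotheses impose no symmetry or homogeneity on the entropy. We first show that conserved functions have proportional Hessians at isotropic states, and this produces the number $\alpha$. We then identify the entropy along one ray, and extend the identification by unique continuation. Three ideas are borrowed. The use of central symmetry to study the operators $X_i$ comes from cubature theory [20]. The equations (7) below are those satisfied by generalized Euler integrals [21]. The final continuation follows the timelike tube theorem [22].

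*Proof of the "if" part.* At infinity, the first integrand in (6) and each of its $\lambda$-derivatives is the sum of an odd homogeneous function of degree $1-N\sigma$ and a term $O(|v|^{-N\sigma})$, locally uniformly in $\lambda$. Since $N\sigma>n$, the limit exists and is smooth. Moving the center of the ball changes the integral by $O(R^{n-N\sigma})$. The maps (4) preserve the family of densities $\lambda^{-\nu}$, so the closure is covariant.

Next, $S_\alpha(m_\lambda)=\Phi_\alpha(\lambda)+m_\lambda(\lambda)$. Hence $S_\alpha'=\lambda$ and $S_\alpha''=-(\Phi_\alpha'')^{-1}$. Differentiating $\hat m_\lambda(v_ig)$ in the direction $h$ gives
$$\Phi_\alpha''(h,X_ig)=\nu\lim_{R\to\infty}\int_{|v|\le R}v_i\,gh\,\lambda^{-\nu-1}.$$
This is symmetric in $g$ and $h$, so (5) holds for $S_\alpha$. ∎

The remaining assertions are proved in the Appendix.

**Corollary 5.** For $n\ge2$ and $N\ge3$, a covariant closure with an entropy exists if and only if $N$ is even and $(n-2)(N-2)\le6$. For $n=3$, the complete list is the following. □

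| $N$ | Number of moments | Rényi orders |
|---|---|---|
| 4 | 35 | $3/7<\alpha\le3/5$ |
| 6 | 84 | $1/3<\alpha\le3/7$ |
| 8 | 165 | $\alpha=1/3$ |

*Proof.* The stated inequality is equivalent to $1-2/n\le3/(N+1)$. It implies $n(N-2)<3N$, which is equivalent to $n/(n+N)<3/(N+1)$. ∎

## IV. Summary

In dimension at least two and at order at least three, a smooth covariant closure on all states has an entropy exactly when it is a Rényi closure with $N$ even and $\alpha$ as in (2). This is an axiomatic route to $I_\alpha$-projection that also restricts $\alpha$. Dimension one is not covered. The theorem concerns transport and asserts no H-theorem for collisions. Indeed, $S_\alpha'$ always has degree $N$, so $S_\alpha$ has no maximum at fixed mass, momentum and energy.

## Appendix: Proof of Theorem 4

Fix a covariant closure with an entropy $S$.

### A. Preliminaries

By covariance, composing a conserved function with a map (4) gives a conserved function. By (5), averages and parameter derivatives of conserved functions are conserved, and so are affine functions. After averaging, we may assume that $S$ is $O(n)$-invariant.

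The map $m\mapsto\lambda=S'(m)$ is a diffeomorphism of $\mathcal M$ onto a connected open set $\Omega\subset V$. Define the convex function
$$\Phi(\lambda)=\sup_{m\in\mathcal M}\,[S(m)-m(\lambda)],\qquad\lambda\in V.$$
On $\Omega$ it is smooth, with $\Phi'=-m$ and $\Phi''=-(S'')^{-1}$. By (5), each $X_i$ is self-adjoint for the inner product $\Phi''$ on $V$. If $U$ is conserved, then $A_U=U''(S'')^{-1}$ is self-adjoint and commutes with each $X_i$. It is the derivative of $U'$ with respect to $\lambda$.

Put $v_0=1$ and $X_0=I$. Since $\Pi$ is the identity on $V$, for $g,h\in\mathcal P_{N-1}$ and $0\le i,j\le n$ we have
$$\Phi''(v_ig,v_jh)=\Phi''(g,\Pi(v_iv_jh))=\Phi''(v_jg,v_ih).\tag{7}$$
Each monomial in $V$ is a product of $N$ factors from $v_0,\dots,v_n$. Any two factorizations of a monomial into $k$ monomials of $V$ are connected by exchanges of single factors. So (7) and its derivatives give linear functionals $T_k$ on $\mathcal P_{kN}$, depending on $\lambda$, with
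$$\Phi^{(k)}(g_1,\dots,g_k)=T_k(g_1\cdots g_k).$$
Write $T=T_2$. A polynomial in $u$ that is nonnegative on $[0,\infty)$ equals $s_0+us_1$, with $s_0,s_1$ sums of squares, and is therefore a sum of squares in $v$. Thus
$$T(g)>0\quad\text{for every nonzero radial } g\in\mathcal P_{2N}\text{ with } g\ge0.\tag{8}$$

Let $\partial_i=\partial/\partial v_i$ and $E=\sum_iv_i\partial_i$. For $L\in\{\partial_i,I,E\}$, put $U_L(m)=m(LU'(m))$. These are the derivatives of $U$ along the one-parameter groups $y_i$, $\log t$, $\log r$ in (4), so they are conserved when $U$ is. From $U_L'=LU'+U''(m\circ L)$ we get
$$T(gS_L')=T(gL\lambda)-m(Lg)\quad(g\in V),\qquad U_L'=LU'+A_U(S_L'-L\lambda).\tag{9}$$

Let $\mathcal M_0$ be the convex set of $O(n)$-invariant states. Then $\Omega_0=S'(\mathcal M_0)$ is the set of radial members of $\Omega$. Write $(\tau_ym)(g)=m(g(\cdot+y))$. The *isotropic* states $\tau_ym$, with $y\in\mathbb R^n$ and $m\in\mathcal M_0$, form a connected submanifold $\mathcal R$.

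We shall use the following observation.

$(*)$ If $U''=aS''$ along a connected submanifold of dimension at least two, with $a$ a real function, then $a$ and $U'-a\lambda$ are constant there.

Indeed, $dU'=a\,d\lambda$ gives $da\wedge d\lambda=0$, and $d\lambda$ is injective.

### B. Conserved functions at isotropic states

**Lemma 6.** At $m\in\mathcal M_0$, let $A$ be self-adjoint and commute with every $X_i$. There is a real $a$ such that $Ag=ag$ whenever $g(0)=0$. If $N$ is odd, then $A=aI$. □

*Proof.* Split $V=V_+\oplus V_-$ into the polynomials with the parity of $N$ and those with the parity of $N-1$. For a nonzero linear form $\ell$, put $X_\ell g=\Pi(\ell g)$. On $V_-$ this is multiplication by $\ell$. By covariance, $\Pi$ preserves parity at $m$, so $X_\ell V_+\subset V_-$.

Since $X_\ell$ is self-adjoint and injective on $V_-$, its square maps $V_-$ bijectively onto itself. The range of $X_\ell$ is therefore $V_-\oplus\ell V_-$. As $n\ge2$, no nonzero polynomial is divisible by every $\ell$, so these ranges intersect in $V_-$. Hence $AV_-\subset V_-$, and $A(\ell g)=\ell Ag$ for $g\in V_-$.

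Let $V_k$ be the homogeneous polynomials of degree $k$, and suppose $V_k\subset V_-$. If $k\ge1$ and $h\in V_{k-1}$, then
$$v_jA(v_ih)=A(v_iv_jh)=v_iA(v_jh),\qquad1\le i,j\le n.$$
So $Ag/g$ is the same rational function $a_k$ for all monomials $g\in V_k$. Its denominator divides both $v_1^k$ and $v_2^k$, so it is a polynomial. If $k=0$, put $a_0=A1$. In either case, $\deg a_k\le N-1-k$, and $A$ is multiplication by $a_k$ on $V_k\oplus V_{k+1}$.

Let $a$ be the constant $a_{N-1}$. We show by downward induction that every $a_k$ equals $a$. Suppose $A=aI$ on $V_j$ for $k+2\le j\le N$, and put $b=a_k-a$. Self-adjointness gives $T(bgh)=0$ for $g\in V_k\oplus V_{k+1}$ and $h$ in any such $V_j$. Thus $T(bq)=0$ whenever all monomials of $q$ have degrees between $2k+2$ and $N+k+1$. Taking $q=v_1^{2k+2}b$ gives $T((v_1^{k+1}b)^2)=0$, so $b=0$. The induction ends at $k=1$ for even $N$, and at $k=0$ for odd $N$. ∎

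**Lemma 7.** If $U$ is conserved and $O(n)$-invariant, there is a radial $p\in\mathcal P_{N+1}$ such that $U_{\partial_i}''=0$ and $U_{\partial_i}'=\partial_ip$ on $\mathcal M_0$, for every $i$. □

*Proof.* The function $U_{\partial_i}$ changes sign under $v\mapsto-v$. On $\mathcal M_0$, its operator $A$ therefore reverses parity. Lemma 6 gives $Av_1=av_1$, so $a=0$. The polynomial $A1$ is odd, so $A(A1)=0$, and self-adjointness gives $A1=0$. Hence $A=0$, and $U_{\partial_i}'$ is constant on $\mathcal M_0$. These $n$ constant values form an $O(n)$-equivariant polynomial vector field. Such a field equals $q(u)v$ for a polynomial $q$, and is the gradient of a radial polynomial. ∎

Assume that $N=2d$ is even, until Part F. Call an $O(n)$-invariant conserved function $U$ *normalized* if $U_{\partial_i}'=0$ on $\mathcal M_0$ for all $i$. In Lemma 7 we now have $p\in V$, so subtracting $m(p)$ normalizes $U$. We normalize $S$. Taking $L=\partial_i$ and $g=v_i$ in (9) and summing over $i$ gives
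$$T(E\lambda)=n\,m(1)\qquad\text{on }\mathcal M_0.\tag{10}$$
In particular, no member of $\Omega_0$ is a constant polynomial.

**Lemma 8.** For every conserved $U$ there is a constant $a$ with $U''=aS''$ on $\mathcal R$. If $U$ is normalized, then $U'=a\lambda+b$ on $\mathcal M_0$ for a real constant $b$. □

*Proof.* On $\mathcal M_0$, the operator $A=A_U$ is a scalar $a$ on $\{g:g(0)=0\}$. It preserves the orthogonal complement of this subspace, which is spanned by a radial polynomial. So $A$ commutes with $O(n)$, and averaging $U$ does not change $U''$ on $\mathcal M_0$. To study this Hessian, we may therefore take $U$ normalized.

Since $\partial_i\lambda$ vanishes at $0$, equation (9) gives $\partial_iU'=a\,\partial_i\lambda$. Thus $U'=a\lambda+b$, where $a$ and $b$ are smooth real functions on $\Omega_0$. Differentiating in a radial direction $g$ gives
$$Ag-ag=da(g)\,\lambda+db(g).$$
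The left side vanishes for $g=u,\dots,u^d$, and $\lambda$ is not constant. Locally, then, $a$ and $b$ depend only on $\lambda(0)$. The polynomial
$$K=A1-a=a'\lambda+b'$$
is orthogonal to $u,\dots,u^d$. We claim that $K=0$.

Suppose not. Since $T(u)>0$, we have $a'\ne0$. On an open subset of $\Omega_0$ we may then put $c=-b'/a'$, a function of $\lambda(0)$, and $\mu=\lambda-c$. We have
$$T(u^k\mu)=0,\qquad1\le k\le d.\tag{11}$$
Differentiate (11) in the direction $1$, and its case $k=1$ in the direction $u$:
$$T_3(u^k\mu)=-(1-c')\,T(u^k),\qquad T_3(u^2\mu)=-T(u^2).$$
As $d\ge2$, comparison gives $c'=0$. Since $E\lambda=E\mu$ is a combination of $u,\dots,u^d$, it follows that $T_3(\mu E\lambda)+T(E\mu)=0$. Differentiating (10) in the direction $\mu$ shows that this same expression equals $-nT(\mu)$. So $T(\mu)=0$, and (11) gives $T(\mu^2)=0$. This is impossible, since $\mu\ne0$.

Thus $A=aI$ on $\mathcal M_0$, and $a,b$ are constant. By translation, the Hessians of any two conserved functions are linearly dependent at each point of $\mathcal R$. Now apply $(*)$. ∎

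**Lemma 9.** There is a real $\alpha$ such that, after a multiple of $m(1)$ is added to $S$, the following statements hold.

1) On $\mathcal M_0$, for all $g\in V$,
$$T(g\pi)=m(g),\qquad T(gE\lambda)=m(Eg+ng).\tag{12}$$
Here $\pi=(1-\alpha)\lambda$ if $\alpha\ne1$, and $\pi$ is a positive constant if $\alpha=1$.

2) If $\lambda\in\Omega_0$, then $\Omega_0$ contains $\lambda(r\,\cdot)$ for all $r>0$. It contains $t\lambda$ for all $t>0$ if $\alpha\ne1$, and $\lambda+c$ for all real $c$ if $\alpha=1$.

3) If $\lambda\in\Omega_0$, all its translates lie in $\Omega$, and its coefficient of $u^d$ is positive. □

*Proof.* Changes of units preserve normalization, so $S_I$ and $S_E$ are normalized. By Lemma 8, their gradients on $\mathcal M_0$ are $\alpha\lambda+b_1$ and $\beta\lambda+b_2$, for real constants $\alpha,\beta,b_1,b_2$. Hence, on $\mathcal M_0$,
$$S_I=\alpha S+b_1m(1)+c_1,\qquad S_E=\beta S+b_2m(1)+c_2.$$
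The two scalings commute, so $(S_I)_E=(S_E)_I$. Comparing coefficients of $m(1)$ gives
$$(1-\alpha)b_2+\beta b_1=0.\tag{13}$$

By (9), $T(g\pi)=m(g)$ with $\pi=(1-\alpha)\lambda-b_1$. In particular $\pi\ne0$, and (13) gives $\beta\lambda+b_2=\kappa\pi$ for a constant $\kappa$. Then (9) gives $T(gE\lambda)=m(Eg+\kappa g)$, and (10) forces $\kappa=n$. If $\alpha\neq1$, adding a multiple of $m(1)$ to $S$ removes $b_1$. If $\alpha=1$, then $\pi=m(1)/T(1)>0$. This proves 1).

The flows $\dot m=m$ and $\dot m=m\circ(E+n)$ preserve $\mathcal M_0$. By (12), they correspond to $\dot\lambda=-\pi$ and $\dot\lambda=-E\lambda$. This proves 2).

By Lemmas 7 and 8 and $(*)$, we have $S_{\partial_i}'=0$ on all of $\mathcal R$. Integrating in $y$ gives $S'(\tau_ym)=\lambda(\cdot-y)$ for $m\in\mathcal M_0$. Concavity gives $(\tau_ym-m)(\lambda(\cdot-y)-\lambda)\le0$, that is,
$$m(\lambda(\cdot+y))+m(\lambda(\cdot-y))\ge2m(\lambda).$$
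Letting $|y|\to\infty$ shows that the coefficient of $u^d$ is nonnegative. It is positive because $\Omega_0$ is open among the radial members of $V$. ∎

### C. The range of $\alpha$

The next lemma uses that the entropy is defined on all of $\mathcal M$.

**Lemma 10.** Let $\lambda^0\in\Omega_0$, and let $\lambda^1\in V$ be radial with $\lambda^1\le\lambda^0$ pointwise. Put $\lambda^s=(1-s)\lambda^0+s\lambda^1$. Let $J$ be the largest subinterval of $[0,1]$ containing $0$ on which $\lambda^s\in\Omega$. If the corresponding states $m^s$ are bounded on $J$, then $\lambda^1\in\Omega_0$. □

*Proof.* Let $g\in V$ be nonzero and nonnegative, with $O(n)$-average $\bar g$. By (8),
$$\frac d{ds}m^s(g)=T(\bar g\,(\lambda^0-\lambda^1))\ge0.$$
Any limit point $m^*$ as $s\uparrow\sup J$ thus satisfies $m^*(g)\ge m^0(g)>0$. By (1), $m^*\in\mathcal M$. By continuity, $S'(m^*)=\lambda^{\sup J}$. Since $\Omega$ is open, $J=[0,1]$. ∎

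Write $m_k=m(u^k)$. A state in $\mathcal M_0$ is determined linearly by $m_0,\dots,m_d$.

**Lemma 11.** We have $n/(n+N)<\alpha<1$ and $\omega\in\Omega_0\subset\mathcal C$. □

*Proof.* (a) Suppose that $\alpha\ge1$. We first show that every negative constant lies in $\overline\Omega$. Take $\lambda\in\Omega_0$. If $\alpha=1$, let $r\to0$ in $\lambda(r\,\cdot)+c$. If $\alpha>1$, then $m(\pi)=T(\pi^2)>0$ shows that $\lambda(y)<0$ for some $y$, and we let $r\to0$ in $t\lambda(r\,\cdot+y)$.

Consequently, every member of the open convex set $\mathcal C+\mathbb R$ lies pointwise above a member of $\Omega$. Since $\Phi$ is nonincreasing in the pointwise order, it is finite, and hence locally Lipschitz, on $\mathcal C+\mathbb R$.

By Lemma 9, there are $K,\epsilon_0>0$ with $-K+u+\epsilon_0u^d\le\lambda$. The segment joining these two polynomials lies in $\mathcal C+\mathbb R$, so $m=-\Phi'$ is bounded on its intersection with $\Omega$. Lemma 10 gives $-K+u+\epsilon_0u^d\in\Omega_0$.

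Now consider $\lambda=-K+u+\epsilon u^d$ as $\epsilon$ decreases from $\epsilon_0$ to $0$. Here $E\lambda\ge2u$ and $\pi\le\pi(0)$, and $\pi(0)>0$ does not depend on $\epsilon$. While $\lambda\in\Omega_0$, equations (8) and (12) give
$$2T(u^{k+1})\le(2k+n)m_k,\qquad m_{k+1}\le\pi(0)\,T(u^{k+1}),\qquad0\le k<d.$$
So all the $m_k$, and also $|dm_0/d\epsilon|=T(u^d)$, are at most $Cm_0$, with $C$ independent of $\epsilon$. By Gronwall's inequality the states stay bounded. Lemma 10 gives $-K+u\in\Omega_0$. Since $d\ge2$, this contradicts statement 3) of Lemma 9.

(b) Thus $\alpha<1$. Put $\nu=1/(1-\alpha)$. Let $m,\tilde m\in\mathcal M_0$, with gradients $\lambda,\tilde\lambda$. The flow in Lemma 9 gives $S'(t\tilde m)=t^{\alpha-1}\tilde\lambda$, so concavity yields
$$(m-t\tilde m)(\lambda-t^{\alpha-1}\tilde\lambda)\le0.$$
Divide by $t$ and let $t\to\infty$ to get $\tilde m(\lambda)\ge0$. As $\tilde m$ is arbitrary, $\lambda\ge0$. By openness, $\Omega_0\subset\mathcal C$.

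Take $\lambda^0\in\Omega_0$ and $\lambda^1=\delta\omega\le\lambda^0$, with $\delta>0$. Then $\lambda^0-\lambda^1\le C\lambda^s$ for all $s$, so (8) and (12) give $dm_k/ds\le C\nu m_k$. Lemma 10 gives $\delta\omega\in\Omega_0$, and hence $\omega\in\Omega_0$. Finally, $N\omega-E\omega=Nz^{d-1}$, so at $\lambda=\omega$ we have
$$0<T(u^d(N\omega-E\omega))=(N\nu-N-n)\,m_d.$$
This says that $\alpha>n/(n+N)$. ∎

### D. Identification along a ray

The notation of Section II now applies. By (12), the functions $\Phi'(\lambda)[\lambda]+\sigma\Phi$ and $\Phi'(\lambda)[E\lambda]+n\Phi$ have zero derivative along the connected cone $\Omega_0$. Add a constant to $S$ so that the first vanishes. Then $\Phi$ is positive and homogeneous of degree $-\sigma$ on $\Omega_0$. The second function is constant and has the same homogeneity, so it vanishes too. Multiplying $S$ by a positive constant, we may arrange that $\Phi(\omega)=\Phi_\alpha(\omega)$.

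Put $Z=\Phi-\Phi_\alpha$ on $\Omega\cap\mathcal C$. Like $\Phi$ and $\Phi_\alpha$, it is $O(n)$-invariant, satisfies (7), and obeys
$$Z'(\lambda)[\lambda]=-\sigma Z,\qquad Z'(\lambda)[E\lambda]=-nZ\qquad\text{on }\Omega_0.\tag{14}$$
It vanishes on the ray $\{t\omega:t>0\}$. We claim that all its derivatives vanish there.

Its $k$th derivative at $\omega$ is an $O(n)$-invariant functional $Z_k$ on $\mathcal P_{kN}$. Differentiating (14) in $k$ radial directions gives, for radial $g\in\mathcal P_{kN}$,
$$Z_{k+1}(g\omega)=-(\sigma+k)Z_k(g),\qquad Z_{k+1}(gE\omega)=-Z_k(Eg+ng).$$
Take $g=z^j$ with $1\le j\le kd$. Then $Eg=2j(z^j-z^{j-1})$ and $gE\omega=N(z^j-z^{j-1})\omega$, so
$$\big(N(\sigma+k)-2j\big)Z_k(z^{j-1})=\big(N(\sigma+k)-2j-n\big)Z_k(z^j).$$
The coefficient on the left is positive. Also $Z_k(z^{kd})=0$, because this is a derivative along the ray. So $Z_k$ vanishes on radial polynomials, and by invariance it vanishes identically.

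By homogeneity on $\Omega_0$, all derivatives in radial directions also vanish at each $t\omega$. Invariance again gives the same for all derivatives, which proves the claim.

### E. Continuation to all states

We use three published facts. The first two concern a smooth solution of a homogeneous linear partial differential equation with analytic coefficients.

- Its analytic wave front set is contained in the characteristic set of the equation [23, Th. 8.6.1].
- If it vanishes on one side of a smooth hypersurface that is noncharacteristic at a point, it vanishes near that point (Holmgren's theorem, [23, Th. 8.6.5]).
- Suppose a smooth function vanishes with all its derivatives on a real analytic submanifold, and its analytic wave front set does not meet the conormal bundle of that submanifold. Then it vanishes in a neighborhood of the submanifold (Boman [24]).

The equations (7) for $Z$ have constant coefficients. A nonzero $\xi\in V^*$ is characteristic for all of them exactly when
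$$\xi(v_ig)\,\xi(v_jh)=\xi(v_jg)\,\xi(v_ih)$$
for all $g,h,i,j$ as in (7). These quadrics define the cone over the Veronese variety. Hence $\xi$ is a nonzero multiple of the evaluation of the homogenization at a nonzero real point. Such a functional annihilates no member of $\mathcal C$. We conclude:

$(**)$ A nonzero covector that annihilates a member of $\mathcal C$ is noncharacteristic for at least one of the equations (7).

Let $W$ be the open set of points of $\Omega\cap\mathcal C$ near which $Z=0$. By Part D, $(**)$, and the first and third facts, $W$ contains the ray through $\omega$. On $W$ we have $S'(m_\lambda)=\lambda$. Since $m_\lambda\in\mathcal M$ for every $\lambda\in\mathcal C$, continuity gives
$$\overline W\cap\mathcal C\subset\Omega.\tag{15}$$

We show that $W=\mathcal C$. Given $\lambda\in\mathcal C$, consider the curves
$$\gamma_s(t)=e^{Ct}\big[\omega+s(1-t^2)(\lambda-\omega)\big],\qquad-1\le t\le1,\quad0\le s\le1.$$
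They lie in $\mathcal C$ and have common endpoints. For large $C$, all their tangent vectors $\gamma_s'(t)$ also lie in $\mathcal C$. The curve $\gamma_0$ lies on the ray, and $\gamma_1(0)=\lambda$.

Fix a Euclidean norm on $V$, and let $\Gamma_s$ be the closed $\delta$-neighborhood of $\gamma_s$. Choose $\delta>0$ so small that $\Gamma_0\subset W$ and every $\Gamma_s\subset\mathcal C$. Suppose some $\Gamma_s$ is not contained in $W$. Take the least such $s$, and a point $\lambda^*\in\Gamma_s\setminus W$.

The open $\delta$-neighborhood of $\gamma_s$ is covered by the earlier tubes, so it lies in $W$. Hence $\lambda^*$ is at distance exactly $\delta$ from $\gamma_s$. A nearest point $\gamma_s(t)$ is not an endpoint, since $\Gamma_0\subset W$. Therefore $\lambda^*-\gamma_s(t)$ is orthogonal to $\gamma_s'(t)\in\mathcal C$. By (15), $Z$ is defined near $\lambda^*$. It vanishes in the open ball of radius $\delta$ about $\gamma_s(t)$, whose boundary is noncharacteristic at $\lambda^*$ by $(**)$. Holmgren's theorem gives $\lambda^*\in W$, a contradiction.

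Thus $\mathcal C\subset\Omega$, and $\Phi=\Phi_\alpha$ on $\mathcal C$. If $\Omega\ne\mathcal C$, connectedness gives a point $\lambda^*\in\Omega\cap\partial\mathcal C$. By Lemma 1, a sufficiently high $t$-derivative of $\Phi_\alpha(\lambda^*+t\omega)$ is unbounded as $t\downarrow0$. This contradicts the smoothness of $\Phi$ on $\Omega$.

Hence $\Omega=\mathcal C$, and every state has the form $m_\lambda$. Proposition 2 gives (2), and $S=S_\alpha$.

It remains to identify the closure. For $g\in V$ and $h\in\mathcal P_{N-1}$, the derivative of $\hat m(v_ig)$ with respect to $\lambda$ in the direction $h$ is
$$-\Phi''(h,X_ig)=-T(v_igh).$$
This is the same for the given closure and the Rényi closure. As $\mathcal C$ is convex, their difference depends only on the degree-$N$ part of $\lambda$. The reflection $v\mapsto-v$ preserves that part and, by covariance, reverses the moments of order $N+1$. The difference is therefore zero.

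If $S_\alpha$ and $S_{\alpha'}$ are entropies of one closure, Lemma 8 and homogeneity give $\alpha=\alpha'$. Apart from the initial averaging, we changed $S$ only by affine functions and a positive factor. This proves the theorem for even $N$.

### F. Odd orders

Let $N$ be odd. Consider the states at which every symmetric $H:V^*\to V$ with all $X_iH$ symmetric is a multiple of $S''$. They form an open set, invariant under (4), which contains $\mathcal M_0$ by Lemma 6. Let $\mathcal O$ be its component containing $\mathcal M_0$. This component is invariant under translations and changes of units. By $(*)$, every conserved function is a multiple of $S$ plus an affine function on $\mathcal O$.

By Lemma 7, $S_{\partial_i}-m(\partial_ip)$ is constant on $\mathcal O$. The constant is zero, because both terms vanish on $\mathcal M_0$. Subtracting a linear function from $S$, we may take $p=\kappa|v|^{N+1}$ with $\kappa$ real.

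Suppose $\kappa=0$. Then $S$ is translation invariant on $\mathcal O$, and concavity gives $m(\lambda(\cdot+y))\ge m(\lambda)$ for all $m\in\mathcal O$ and all $y$. The degree-$N$ part of the left side, as a polynomial in $y$, is $m(1)$ times that of $\lambda$. Since $N$ is odd, it must vanish. This cannot hold throughout the open set $S'(\mathcal O)$.

Suppose $\kappa\ne0$. Scaling the identity $S_{\partial_i}=m(\partial_ip)$ gives
$$(S_I)_{\partial_i}=m(\partial_ip),\qquad(S_E)_{\partial_i}=(N+1)\,m(\partial_ip).$$
On $\mathcal O$, write $S_I=\alpha S+m(p_1)+c_1$ and $S_E=\beta S+m(p_2)+c_2$, with $p_1,p_2\in V$. Then
$$\partial_ip_1=(1-\alpha)\,\partial_ip,\qquad\partial_ip_2=(N+1-\beta)\,\partial_ip.$$
Comparing degrees gives $\alpha=1$ and $\beta=N+1$, and shows that $p_1,p_2$ are constants $b_1,b_2$. The computation leading to (13) applies and yields $b_1=0$. Hence $S_I'=\lambda$, so $S''(m)m=0$. This contradicts negative definiteness.

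No covariant closure of odd order therefore has an entropy, and the proof is complete. ∎
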